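# A Global Markov Property for Stochastic Difference Equations with Explosive Roots and Unit Roots

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal inference for time series reads conditional independencies off the full time graph of a system of stochastic difference equations. The known justifications require a solution that does not depend on future noise, and Hochsprung, Runge and Gerhardus showed that d-separation can fail otherwise. In this paper, we determine what takes its place. For each explosive root, choose one doubly infinite directed path and solve every equation on it for the preceding variable. We prove that the stationary solution is globally Markov with respect to the resulting graph. This covers every stationary vector autoregressive (VAR) process with independent non-degenerate noise that has a logarithmic moment, as well as nonlinear equations whose linearizations have no unit roots in a uniform sense. Neither mixing nor densities are needed, and for linear feedback the conditioning set may be infinite. We also show that the criterion is complete for VAR processes. Finally, we prove that it remains valid for cointegrating relations when unit roots are present. VAR processes thus have a global Markov property wherever their roots lie.

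## 1 INTRODUCTION

A Structural Causal Model (SCM) pairs each variable with the equation that determines it. The pairing defines a graph, and in the acyclic case d-separation in this graph implies conditional independence [Lauritzen et al., 1990, Pearl, 2009]. A finite system of equations may admit several pairings, but they all give the same causal order [Simon, 1953, Dulmage and Mendelsohn, 1958]. Markov properties for general finite systems rest on this fact [Blom et al., 2021, Mooij, 2026].

Time series indexed by $\mathbb Z$ are infinite systems of equations. A global Markov property for their full time graphs is known for stable VAR processes [Thams et al., 2022] and for stable VARMA processes with instantaneous effects [González-Pérez, 2025]. Hochsprung et al. [2024] prove it for nonlinear equations, provided that the solution is stationary, $\alpha$-mixing and independent of future noise.

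These results leave out two large parts of time series analysis. With explosive roots, the stationary solution depends on future noise. Such noncausal processes are standard models in econometrics [Lanne and Saikkonen, 2013], and they also arise when an ordinary forward process is observed only because it did not explode (Remark 2). With unit roots, there is typically no stationary solution at all. Hochsprung et al. [2024] show that their Markov property fails for an explosive VAR process, and they name nonstationarity as an open direction. Which conditional independencies do the equations imply in these cases?

Our answer starts from the observation that, on $\mathbb Z$, different pairings of equations and variables give different causal orders. The roots select the right one.

- **Soundness (Theorem 1).** Reversing one doubly infinite path per explosive root gives a graph for which the global Markov property holds. The equations may be nonlinear.
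- **Completeness (Theorem 2).** Each feedback block has one of three types, and the criterion depends on the roots only through these types. For every graph and every possible assignment of types, some VAR process has exactly the predicted independencies given finite sets.
- **Unit roots (Theorem 3).** For arbitrary VAR processes, the same criterion applies to the linear combinations that cancel the stochastic trends.

To our knowledge, the closest earlier result for noncausal processes is that a mixed causal–noncausal VAR($q$) process is a Markov process of order $q$ [Gouriéroux and Jasiak, 2022]. It does not use the graph.

Several of our ideas have older sources. Reversing a path is the infinite analogue of reversing a cycle in a linear cyclic SCM [Lacerda et al., 2008]. That an index locates the main diagonal of a doubly infinite band matrix goes back to de Boor [1980]; see also Lindner and Strang [2013]. Lemma 1 is a standard kind of exponential dichotomy result [Sacker and Sell, 1974]. The distinction between linear and nonlinear cycles is due to Spirtes [1995], and the rule we use for nonlinear cycles is the $\sigma$-separation of Forré and Mooij [2017]. The induction in Section 3.3 is modelled on two-party communication protocols [Kushilevitz and Nisan, 1997].

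**Section 2** sets up the problem and states Theorem 1, and **Section 3** proves it. **Section 4** treats VAR processes, including completeness and unit roots. **Section 5** concludes. The **Supplementary Material (SM)** proves three technical lemmas. We assume familiarity with d-separation and conditional independence.

## 2 SETUP

**Section 2.1** fixes notation. **Section 2.2** defines reoriented graphs and states the Markov property. **Section 2.3** gives and discusses the remaining assumptions.

### 2.1 NOTATION

Let $[d]=\{1,\dots,d\}$ and $V=[d]\times\mathbb Z$. For $v=(i,t)$, we write $t(v)=t$ and $X_v=X^i_t$. For $S\subseteq V$, we write $X_S=(X_v)_{v\in S}$. The submatrix of a matrix $L$ with rows $E$ and columns $D$ is $L[E,D]$.

For $\gamma\ge0$, let $\ell_\gamma(S)$ be the Banach space of all $x\in\mathbb R^S$ with
$$\|x\|_\gamma=\sup_{v\in S}e^{-\gamma|t(v)|}|x_v|<\infty .$$
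Thus $\ell_0(S)$ consists of the bounded sequences. A sequence is *tempered* if it lies in $\ell_\gamma$ for every $\gamma>0$. Measurability of sequences refers to the product $\sigma$-algebra. Sub-$\sigma$-algebras of the probability space are completed.

A subset of $K\subseteq V$ *contains all early (late) vertices* if it contains every vertex of $K$ before (after) some time. It *contains no early vertices* if its times are bounded below.

### 2.2 EXPLOSIVE ROOTS AND REORIENTED FULL TIME GRAPHS

We consider real-valued solutions of
$$X_v=f_i\big(X_{\mathrm{pa}(v)},\epsilon_v\big),\qquad v=(i,t)\in V. \tag{1}$$
The $f_i$ are Borel functions, and the noise variables take values in standard Borel spaces. Parents refer to the *full time graph* $G$. It is invariant under time shifts, and its edges have the form $(j,t-s)\to(i,t)$ with *lag* $s\in\{0,\dots,q\}$. We call the equation for $X_w$ *equation $w$*. It involves the variables in $\mathrm{fa}(w)=\{w\}\cup\mathrm{pa}(w)$.

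We keep the first two assumptions of Hochsprung et al. [2024]:

- **(A0):** the $\epsilon_v$ are independent, and the law of $\epsilon^i_t$ does not depend on $t$;
- **(A1):** $G$ has no directed cycles.

Their remaining assumptions are stationarity (A2), independence of future noise (A3) and $\alpha$-mixing (A4). We never assume (A3) or (A4).

**Blocks and strands:** The *summary graph* has vertex set $[d]$ and one edge $j\to i$ of lag $s$ for each edge $(j,-s)\to(i,0)$ of $G$. Loops and parallel edges are allowed. Its strongly connected components are the *blocks*. We order them so that edges between blocks point from earlier to later ones, and we write $V_\beta=\beta\times\mathbb Z$.

A block $\beta$ that contains a cycle is a *feedback block*. By (A1), every cycle has positive total lag. The *period* $p_\beta$ is the greatest common divisor of the total lags of the cycles in $\beta$. The *capacity* $m_\beta$ is the largest total lag of a family of vertex-disjoint cycles in $\beta$.

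Fix $i_0\in\beta$. All directed walks from $i_0$ to $j\in\beta$ have the same total lag $r_j$ modulo $p_\beta$. We partition $V_\beta$ into $p_\beta$ *strands* according to the residue of $t-r_j$ at $(j,t)$. No edge joins two strands of the same block, and the time shift permutes them cyclically. Closed walks at $i_0$ realize all large multiples of $p_\beta$. Hence there is an $N$ such that
$$\text{a strand }K\text{ contains a directed path from }u\in K\text{ to }v\in K\text{ whenever }t(v)-t(u)\ge N. \tag{2}$$

A *thread* is a doubly infinite directed path within a strand. Its times run from $-\infty$ to $+\infty$. A cycle of total lag $\ell$ unrolls into $\ell$ disjoint threads, $\ell/p_\beta$ in each strand. So each strand contains $m_\beta/p_\beta$ disjoint threads.

**Explosive roots:** For $i\in\beta$, write $f_i(x,y,e)$, where $x$ collects the parents in the same block and $y$ the other parents. We suppose that there is a compact convex set $\Theta_i$ of *slopes* such that, for all $x,x',y,e$,
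$$f_i(x,y,e)-f_i(x',y,e)=\theta\cdot(x-x')\quad\text{for some }\theta\in\Theta_i .$$
A block is *linear* if all its $\Theta_i$ are single points, and *nonlinear* otherwise. A linear block may still depend nonlinearly on earlier blocks and on the noise. Blocks without feedback are linear.

Let $\mathcal L_\beta$ be the set of operators on $\mathbb R^{V_\beta}$ of the form
$$(Lx)_w=x_w-\theta_w\cdot x_{\mathrm{pa}(w)\cap V_\beta},$$
where $\theta_w\in\Theta_i$ is chosen freely for each $w=(i,t)$. If the slopes are constant in time, then $(Lx)_t=x_t-\sum_{s=0}^q\Phi_sx_{t-s}$ for some matrices $\Phi_s$, and we put $L_\beta(z)=I-\sum_s\Phi_sz^s$.

The zeros of $\det L_\beta(z)$ with $|z|<1$ are the *explosive roots*, and those with $|z|=1$ are the *unit roots*. The *index* $k_\beta$ is the number of explosive roots, counted with multiplicity. Under our assumptions it does not depend on the chosen slopes (Lemma 1).

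The Leibniz formula expands $\det L_\beta(z)$ over families of disjoint cycles. For a feedback block, it is therefore a polynomial in $z^{p_\beta}$ with constant term $1$ and degree at most $m_\beta$ in $z$. Hence $k_\beta$ is a multiple of $p_\beta$ and $k_\beta\le m_\beta$. This makes the following definition possible.

**Definition 1** (Reoriented graph)**.** In each strand of each feedback block $\beta$, choose $k_\beta/p_\beta$ disjoint threads. Let $\mu(v)$ be the successor of $v$ if $v$ lies on a chosen thread, and let $\mu(v)=v$ otherwise. The *reoriented graph* $G^*$ has vertex set $V$ and an edge $u\to v$ if and only if
$$u\in\mathrm{fa}(\mu(v))\setminus\{v\}.$$
We write $\mathrm{an}^*$ for ancestors in $G^*$, where each vertex is its own ancestor.

The map $\mu$ is a bijection of $V$ with $v\in\mathrm{fa}(\mu(v))$. It pairs the variable $X_v$ with equation $\mu(v)$. Without explosive roots, $G^*=G$. In general, $G^*$ has edges that point backward in time, and it may have cycles.

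**Definition 2** (Separation)**.** Write $u\sim v$ if $u=v$, or if $u$ and $v$ lie in a nonlinear block and are ancestors of each other in $G^*$. A walk in $G^*$ is *open* given $C\subseteq V$ if

1. every collider on it lies in $\mathrm{an}^*(C)$, and
2. every edge $u\to v$ on it satisfies $u\notin C$ or $u\sim v$.

For pairwise disjoint $A,B,C\subseteq V$, we say that $C$ *separates* $A$ and $B$ if no walk between $A$ and $B$ is open given $C$.

This is ordinary d-separation unless $G^*$ has a cycle in a nonlinear block. On such cycles it is $\sigma$-separation.

**A global Markov property:** Assumptions (A5) and (A6) below exclude unit roots and bound the growth of the $f_i$. They are stated in Section 2.3.

**Theorem 1** (Global Markov property for reoriented graphs)**.** *Let (A0), (A1), (A5) and (A6) hold. Then (1) has exactly one strictly stationary solution $X$, up to null sets. Let $A,B,C\subseteq V$ be pairwise disjoint and possibly infinite, where $C$ contains only finitely many vertices of nonlinear blocks. If $C$ separates $A$ and $B$ in $G^*$, then*
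$$X_A\perp\!\!\!\perp X_B\mid X_C .$$

**Example 1.** The counterexample of Hochsprung et al. [2024] is the stationary solution of
$$X^1_t=\phi X^1_{t-1}+X^2_{t-1}+\epsilon^1_t,\qquad X^2_t=\epsilon^2_t,\qquad|\phi|>1 .$$
The block $\{1\}$ has index $1$, and its only thread is the first time series. In $G^*$, the parents of $X^1_t$ are $X^1_{t+1}$ and $X^2_t$.

The dependence that violates d-separation in $G$ runs along the path $X^1_t\leftarrow X^1_{t+1}\leftarrow X^2_{t+1}$. By Theorem 1, it disappears given $X^1_{t+1}$. The theorem also shows that $X^1_t$ is independent of $X^2_{t-1}$, which is one of its parents in $G$.

### 2.3 TECHNICAL ASSUMPTIONS

- **(A5):** no $L\in\mathcal L_\beta$ annihilates a nonzero bounded sequence, for any block $\beta$;
- **(A6):** $\log(1+|f_i(0,y,e)|)\le c\log(1+\|y\|)+h_i(e)$ for a constant $c$ and functions $h_i\ge0$ with $\mathbb E\,h_i(\epsilon^i_0)<\infty$.

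**Discussion of the assumptions:** For a linear block, (A5) says exactly that there are no unit roots. It persists under small Lipschitz perturbations, and it also allows strong nonlinearities. For example, it holds for
$$X_t=h(X_{t-1})+bX_{t-2}+\epsilon_t$$
if the difference quotients of $h$ lie in a compact subinterval of $(1+|b|,\infty)$. To see this, solve the linearized equation for $x_{t-1}$ and take suprema.

For a VAR process, (A6) asks for a logarithmic moment of the noise. Our assumptions neither imply nor follow from (A2)–(A4).

**Nonlinear cycles:** The relation $\sim$ cannot be dropped from Definition 2. The following stationary example uses the Jacobian effect found by Spirtes [1995].

**Example 2.** Let the $Z_t$ be uniform on $\{0,\frac14\}$ and the $\eta_t$ standard Gaussian, all independent. Consider $X_{t+1}=4X_t-4Z_tX_{t-1}-4\eta_t$, that is,
$$X_t=\tfrac14X_{t+1}+Z_tX_{t-1}+\eta_t . \tag{3}$$
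The slopes lie in $\{4\}\times[-1,0]$. Assumptions (A5) and (A6) hold, and the index is $1$. Reversing the lag-one edges gives the graph of (3). In it, $\{X_0,X_1\}$ d-separates $Z_{\le0}$ from $Z_{\ge1}$.

Solve the equations (3) with $t\le0$ and those with $t\ge1$ separately, each by a Neumann series. This gives
$$X_0=\alpha X_1+U,\qquad X_1=\alpha'X_0+U' .$$
Given $Z$, the variables $U$ and $U'$ are independent non-degenerate Gaussians. The coefficient $\alpha\in[\frac14,\frac12]$ and the density $\varphi$ of $U$ depend only on $Z_{\le0}$. The coefficient $\alpha'\in[0,\frac12]$ and the density $\psi$ of $U'$ depend only on $Z_{\ge1}$. The density of $(X_0,X_1)$ given $Z$ is therefore
$$(1-\alpha\alpha')\,\varphi(x_0-\alpha x_1)\,\psi(x_1-\alpha'x_0).$$
We have $\alpha=\frac14$ exactly when $Z_0=0$, and $\alpha'=0$ exactly when $Z_1=0$. So neither coefficient is constant, and $1-\alpha\alpha'$ is not a function of $Z_{\le0}$ times a function of $Z_{\ge1}$. By Bayes' formula, $Z_{\le0}$ and $Z_{\ge1}$ are dependent given $(X_0,X_1)$.

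## 3 PROVING THE GLOBAL MARKOV PROPERTY

In **Section 3.1**, we interpret the index as a dimension and construct the solution. In **Section 3.2**, we compare this dimension with the number of chosen threads. The comparison shows that the equations paired with an ancestral set of $G^*$ determine its variables (**Lemma 4**). In **Section 3.3**, a separation statement splits the noise into two groups (**Lemma 5**). We then reveal $X_C$ in steps that keep the two groups conditionally independent.

We use the Lusin–Souslin theorem [Kechris, 1995, Corollary 15.2] in the following form.

**(M)** If a Borel subset of a product of two standard Borel spaces has at most one point over each value of the first coordinate, then it is the graph of a Borel function on a Borel set.

In particular, a solution that is unique in $\ell_\gamma$ is a Borel function of the inputs of its equations.

### 3.1 COUNTING EXPLOSIVE SOLUTIONS

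**Lemma 1.** *Let (A1) and (A5) hold. There are $\gamma_0>0$ and $c_0<\infty$ such that the following holds for all $\gamma\in[0,\gamma_0]$, all blocks $\beta$ and all $L\in\mathcal L_\beta$.*

1. *$L$ is a bijection of $\ell_\gamma(V_\beta)$, and $\|x\|_\gamma\le c_0\|Lx\|_\gamma$ on this space.*
2. *If $K$ is a strand of $\beta$ and $K^-=\{v\in K:t(v)\le0\}$, then*
$$N_L(K)=\{x\in\mathbb R^K: Lx=0,\ x_{K^-}\in\ell_\gamma(K^-)\}$$
*has dimension $k_\beta/p_\beta$.*

**Lemma 2.** *Under the assumptions of Theorem 1, equation (1) has exactly one strictly stationary solution, up to null sets. It is almost surely tempered.*

Both lemmas are proved in Section A of the SM.

### 3.2 ANCESTRAL SETS ARE DETERMINED BY THEIR OWN EQUATIONS

Call $D\subseteq V_\beta$ *closed* if it contains all $G^*$-parents that its elements have in $V_\beta$. Equivalently,
$$\mathrm{fa}(\mu(D))\cap V_\beta=D .$$
In a feedback block, a set is closed if and only if its intersection with each strand is closed.

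**Lemma 3** (Closed sets)**.** *Let $K$ be a strand of $\beta$, and put $\kappa=k_\beta/p_\beta$ and $\bar\kappa=m_\beta/p_\beta$.*

1. *If $\kappa=0$, the closed subsets of $K$ are those closed under $G$-parents in $K$. The nonempty ones contain all early vertices.*
2. *Let $\kappa>0$, let $D\subseteq K$ be closed with $\emptyset\ne D\ne K$, and put $E=\mu(D)$. Then $E\subseteq D$, both sets contain all late and no early vertices, and $|D\setminus E|=\kappa=\bar\kappa$.*
3. *Conversely, let $\kappa=\bar\kappa$. Suppose that $E\subseteq K$ contains all late and no early vertices, and that $D=\mathrm{fa}(E)\cap K$ satisfies $|D\setminus E|=\bar\kappa$. Then $D$ is closed and $\mu(D)=E$.*

*Proof.* Part 1 follows from (2).

*Part 2:* We have $E\subseteq\mathrm{fa}(E)\cap K=D$. So a chosen thread never leaves $D$ after entering it. The set $D\setminus E$ consists of the entry points of the chosen threads that meet $D$ without being contained in it. In particular, it is finite. All $G$-parents in $K$ of a vertex of $E$ lie in $D$. Hence
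$$\text{every directed }G\text{-path in }K\text{ from }K\setminus D\text{ to }D\text{ meets }D\setminus E. \tag{4}$$

By (2), some directed path leads from a chosen thread to $D$. Either it starts in $D$ or it meets $D\setminus E$. In both cases $D$ meets a chosen thread, so it has vertices at arbitrarily late times.

Let $u\in K$ be later than all of $D\setminus E$. By (2), there is a directed path from $u$ to $D$, and it avoids $D\setminus E$. So $u\in D$ by (4). Thus $D$ contains all late vertices. The same argument gives $D\setminus E\neq\emptyset$, because otherwise $D=K$.

Suppose that some $v\in D$ is earlier than all of $D\setminus E$. By (4), $D$ contains all $G$-ancestors of $v$ in $K$, and hence all early vertices. It then contains every chosen thread, so $D\setminus E=\emptyset$. This is a contradiction. Therefore $D$ contains no early vertices.

It follows that each chosen thread has exactly one entry point, so $|D\setminus E|=\kappa$. Finally, $K$ contains $\bar\kappa$ disjoint threads, and each meets $D\setminus E$ by (4). Hence $\bar\kappa\le\kappa$, and the two are equal.

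*Part 3:* Each chosen thread steps into $E$ at least once, and each such step starts in $D\setminus E$. There are $\bar\kappa$ disjoint chosen threads and $\bar\kappa$ vertices in $D\setminus E$. So each thread makes exactly one such step, and these steps use all of $D\setminus E$.

Thus each chosen thread meets $E$ in a forward ray, and it meets $D$ in this ray and its predecessor. Off the chosen threads, $D$ and $E$ agree. Hence $\mu(D)=E$, and $D$ is closed. □

**Lemma 4** (Unique solvability along $G^*$)**.** *Let (A1) and (A5) hold, and let $\gamma\in[0,\gamma_0]$ and $L\in\mathcal L_\beta$. If $D'\subseteq D\subseteq V_\beta$ are closed and $T=D\setminus D'$, then $L[\mu(T),T]$ is a bijection from $\ell_\gamma(T)$ to $\ell_\gamma(\mu(T))$.*

*Proof.* Without feedback, $L$ is the identity. Otherwise we may work within one strand $K$.

First let $D'=\emptyset$ and put $E=\mu(D)$. The rows in $E$ involve only columns in $D$, and $L$ is onto. So $L[E,D]$ is onto. Injectivity is trivial for $D=\emptyset$ and follows from Lemma 1 for $D=K$. Two cases remain.

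*Case 1: $\kappa=0$.* Let $x\in\ell_\gamma(D)$ solve the homogeneous equations in $E=D$. The set $K\setminus D$ contains no early vertices. By (A1), we can therefore extend $x$ recursively to a solution of $Lx=0$ on $K$. Only finitely many of the new coordinates lie in $K^-$. So the extension belongs to $N_L(K)=\{0\}$.

*Case 2: $\kappa>0$.* Let $H$ be the space of all $x\in\mathbb R^D$ with $L[E,D]x=0$. Since $E$ contains no early vertices, such an $x$ is determined recursively by its values on $D\setminus E$. Hence $\dim H\le\kappa$.

The set $D$ contains all late vertices. So if an element of $N_L(K)$ restricts to an element of $\ell_\gamma(D)$, then it lies in $\ell_\gamma(K)$ and vanishes by Lemma 1. In particular, the restriction map $N_L(K)\to H$ is injective. It is onto because $\dim N_L(K)=\kappa$. Consequently $H\cap\ell_\gamma(D)=\{0\}$.

For general $D'$, we have $L[\mu(D'),T]=0$. So $L[\mu(D),D]$ is block triangular with diagonal blocks $L[\mu(D'),D']$ and $L[\mu(T),T]$. The whole matrix and the first diagonal block are bijective. Hence so is the second. □

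### 3.3 SEPARATION IMPLIES CONDITIONAL INDEPENDENCE

Fix pairwise disjoint $A,B,C\subseteq V$, and put
$$D=\mathrm{an}^*(A\cup B\cup C),\qquad E=\mu(D).$$
Then $\mathrm{fa}(E)=D$. Call two equations $w,w'\in E$ *linked* if they share a variable outside $C$, or if $\mu^{-1}(w)\sim\mu^{-1}(w')$. A *chain* is a finite sequence in $E$ whose consecutive members are linked. The next lemma is a version of the moralization criterion of Lauritzen et al. [1990].

**Lemma 5.** *$C$ fails to separate $A$ and $B$ if and only if there is a chain $w_0,\dots,w_n$ such that $\mathrm{fa}(w_0)$ meets $A$ and $\mathrm{fa}(w_n)$ meets $B$.*

*Proof.* Every vertex of an open walk is an ancestor of a collider or an endpoint, so it lies in $D$. An edge $u\to v$ on the walk has $u\in\mathrm{fa}(\mu(u))\cap\mathrm{fa}(\mu(v))$. By condition 2 of Definition 2, the equations $\mu(u)$ and $\mu(v)$ are linked. So $\mu$ maps the walk to a chain.

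Conversely, take a chain and put $v_j=\mu^{-1}(w_j)$. If $w_j$ and $w_{j+1}$ share $u\notin C$, join $v_j$ and $v_{j+1}$ by $v_j\leftarrow u\to v_{j+1}$, omitting an edge whose ends coincide. Otherwise join them by a directed path within their $\sim$-class. Attach a vertex of $A\cap\mathrm{fa}(w_0)$ and a vertex of $B\cap\mathrm{fa}(w_n)$ in the first way. This gives a walk in $D$ from $A$ to $B$ that satisfies condition 2.

Among all such walks, choose one with the fewest colliders outside $\mathrm{an}^*(C)$. Such a collider would have a directed path to $A$ or $B$ that avoids $C$. Substituting this path for the corresponding end of the walk would remove the collider and create no new one. So there is no such collider, and the walk is open. □

Now suppose that $C$ separates $A$ and $B$. Let $E_1$ consist of the equations reachable by a chain from an equation in $E$ that involves $A$. Put
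$$E_2=E\setminus E_1,\qquad D_j=\mu^{-1}(E_j),\qquad\mathcal E_j=\sigma(\epsilon_w:w\in E_j).$$
Then:

- **(P1):** $A\subseteq D_1$ and $B\subseteq D_2$;
- **(P2):** $\mathrm{fa}(w)\subseteq D_j\cup C$ for every $w\in E_j$;
- **(P3):** no $\sim$-class meets both $D_1$ and $D_2$.

Here (P1) follows from Lemma 5, and (P3) from the definition of links. For (P2), note that $w$ is linked to $\mu(u)$ for every $u\in\mathrm{fa}(w)\setminus C$.

We also use the following consequence of the weak union property.

**(U)** If $\mathcal E_1\perp\!\!\!\perp\mathcal E_2\mid\mathcal C$ and $\mathcal G_j\subseteq\mathcal E_j\vee\mathcal C$ for $j=1,2$, then $\mathcal E_1\perp\!\!\!\perp\mathcal E_2\mid\mathcal C\vee\mathcal G_1\vee\mathcal G_2$.

*Proof of Theorem 1.* Lemma 2 gives existence and uniqueness. Put $\gamma=\gamma_0$. For $R\subseteq D$, let $\mathcal C_R=\sigma(X_{C\cap R})$. Call $R$ *good* if
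$$\mathcal E_1\perp\!\!\!\perp\mathcal E_2\mid\mathcal C_R\qquad\text{and}\qquad X_{R\cap D_j}\text{ is }(\mathcal E_j\vee\mathcal C_R)\text{-measurable for }j=1,2 .$$
The empty set is good by (A0). If $D$ is good, the theorem follows from (P1).

We use induction over the blocks. Suppose that the part $R$ of $D$ in the blocks before $\beta$ is good. The set $Q=D\cap V_\beta$ is closed. We show that $R\cup Q$ is good.

*Case 1: $\beta$ is linear.* Let $L$ be the only element of $\mathcal L_\beta$, and put $M=L[\mu(Q),Q]$. The equations in $\mu(Q)$ read
$$MX_Q=F,\qquad F_w=f_i\big(0,X_{\mathrm{pa}(w)\setminus V_\beta},\epsilon_w\big).$$
By Lemma 4, $M$ is invertible on $\ell_\gamma$, and its inverse is Borel by (M).

Let $P_j$ set all coordinates outside $E_j$ to zero, and put $Y^j=M^{-1}P_jF$. Then $X_Q=Y^1+Y^2$. By (P2) and the induction hypothesis, $Y^j$ is $(\mathcal E_j\vee\mathcal C_R)$-measurable.

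Write $X_Q=X^{(1)}+X^{(2)}+X^{(C)}$, with summands supported in $D_1\setminus C$, $D_2\setminus C$ and $C$. By (P2), $MX^{(j)}$ is supported in $E_j$. Hence $P_jF=MX^{(j)}+P_jMX^{(C)}$, that is,
$$Y^j=X^{(j)}+M^{-1}P_jMX^{(C)}. \tag{5}$$

The first summand vanishes on $C$. So each $Y^j_{C\cap Q}$ is a function of $X_{C\cap Q}$. Conversely, $X_{C\cap Q}$ is the sum of these two vectors. Therefore
$$\mathcal C_{R\cup Q}=\mathcal C_R\vee\sigma(Y^1_{C\cap Q})\vee\sigma(Y^2_{C\cap Q}),$$
and (U) gives $\mathcal E_1\perp\!\!\!\perp\mathcal E_2\mid\mathcal C_{R\cup Q}$. Equation (5) also shows that $X^{(j)}$ is $(\mathcal E_j\vee\mathcal C_{R\cup Q})$-measurable. So $R\cup Q$ is good.

*Case 2: $\beta$ is nonlinear.* Now $C\cap Q$ is finite. For $v\in Q$, let
$$n(v)=\big|\{c\in C\cap Q: c\in\mathrm{an}^*(v),\ c\not\sim v\}\big| .$$
Consider an edge $u\to v$ of $G^*$ within $Q$. Every $c$ counted for $u$ is counted for $v$, because $c\sim v$ would imply $c\sim u$. So $n(u)\le n(v)$. If $u$ and $v$ lie in different sets $D_j$, then $u\in C$ by (P2) and $u\not\sim v$ by (P3). In that case $n(u)<n(v)$.

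List the finitely many nonempty sets $\{v\in Q\cap D_j:n(v)=r\}$ in order of increasing $r$. By the previous paragraph, every initial union is closed. We add these sets to $R$ one at a time.

Let $R'$ be the good set obtained so far, and let $T\subseteq D_j$ be the next set. Apart from $X_T$, the equations in $\mu(T)$ involve only noise from $E_j$ and variables in $R'\cap(D_j\cup C)$. These inputs are $(\mathcal E_j\vee\mathcal C_{R'})$-measurable.

For fixed inputs, the difference of two solutions in $\ell_\gamma(T)$ is annihilated by $L[\mu(T),T]$ for some $L\in\mathcal L_\beta$. It vanishes by Lemma 4. By (M), $X_T$ is therefore $(\mathcal E_j\vee\mathcal C_{R'})$-measurable. Applying (U) to $\sigma(X_{C\cap T})$ shows that $R'\cup T$ is good. After finitely many steps, $R\cup Q$ is good. □

**Remark 1.** With $A=\{v\}$ and $B=C=\emptyset$, the proof shows that $X_v$ is a function of the noise variables $\epsilon_{\mu(u)}$ with $u\in\mathrm{an}^*(v)$. So $G^*$ also describes which shocks can reach which variables.

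## 4 APPLICATION TO VAR PROCESSES

We now consider
$$X_t=\sum_{s=0}^q\Phi_sX_{t-s}+\epsilon_t \tag{6}$$
in $\mathbb R^d$, under (A0), (A1) and $\mathbb E\log(1+\|\epsilon_0\|)<\infty$. We write (6) as $LX=\epsilon$ and put $L(z)=I-\sum_s\Phi_sz^s$, so that $\det L(z)=\prod_\beta\det L_\beta(z)$. All blocks are linear, and separation is d-separation in $G^*$.

**Section 4.1** treats stationary solutions, **Section 4.2** completeness and **Section 4.3** unit roots.

### 4.1 ALL STATIONARY VAR PROCESSES

**Corollary 1.** *Suppose that no noise component is almost surely constant, and let $X$ be any strictly stationary solution of (6).*

1. *For arbitrary pairwise disjoint $A,B,C\subseteq V$, d-separation in $G^*$ implies $X_A\perp\!\!\!\perp X_B\mid X_C$.*
2. *If $I_3$ d-separates $I_1$ and $I_2$ in the summary graph, then $X_{I_1\times\mathbb Z}\perp\!\!\!\perp X_{I_2\times\mathbb Z}\mid X_{I_3\times\mathbb Z}$.*

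*Proof.* For part 1, it suffices to exclude unit roots. Suppose that $\xi^\top L(z)=0$ with $|z|=1$ and $\xi\in\mathbb C^d\setminus\{0\}$. Substitute (6) into $\sum_{t=1}^nz^t\xi^\top\epsilon_t$. All but boundedly many terms cancel, so these sums are tight.

Their characteristic functions are $\prod_{t=1}^n\chi(z^tu)$, where $\chi(u)=\mathbb E\exp(\mathrm i\operatorname{Re}(u\,\xi^\top\epsilon_0))$ for $u\in\mathbb C$. Since $\xi^\top\epsilon_0$ is not constant, $|\chi(u)|<1$ for almost every $u$. The powers $z^t$ return to every neighbourhood of $1$ infinitely often. So the products tend to zero almost everywhere, which contradicts tightness.

For part 2, let $J$ be the set of ancestors of $I_1\cup I_2\cup I_3$ in the summary graph. Then $J\times\mathbb Z$ is ancestral in $G^*$ and invariant under $\mu$. A chain as in Lemma 5 thus projects to a chain in the summary graph. The proof of Lemma 5 applies to that graph with $\mu$ the identity and gives a d-connecting walk. So no such chain exists, and part 1 applies. □

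Statements about entire component series are thus valid for every index, whereas statements about individual time points depend on it. For stable processes, Reiter et al. [2024] study the second-order version of part 2.

**Remark 2** (Selection)**.** Take (6) without unit roots and with centred Gaussian noise of non-singular diagonal covariance $\Sigma$. Set the process to zero before time $-n$, run it forward, and condition on $X_{n+1}=\dots=X_{n+q}=0$. The precision matrix of $(X_{-n},\dots,X_n)$ is then a finite section of $L^\top\Sigma^{-1}L$.

This operator is bounded and coercive on the square-summable sequences. By Céa's lemma, the inverses of its sections converge strongly to its inverse, which is the covariance of the stationary solution. So a forward process that is selected for not exploding is, in the limit, Markov with respect to $G^*$.

### 4.2 COMPLETENESS

The *type* of a feedback block is *stable* if $k_\beta=0$, *mixed* if $0<k_\beta<m_\beta$, and *fully explosive* if $k_\beta=m_\beta$. The mixed type requires $m_\beta>p_\beta$.

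**Theorem 2** (Completeness)**.**

1. *Whether $C$ separates $A$ and $B$ in $G^*$ depends only on $G$, on the types of the feedback blocks and on which blocks are linear. In particular, it does not depend on the chosen threads.*
2. *Let $G$ satisfy (A1). Prescribe a type for each feedback block, with "mixed" allowed whenever $m_\beta>p_\beta$. There is a stationary VAR process with full time graph $G$, these types and uniform noise such that, for all pairwise disjoint $A,B,C\subseteq V$ with $C$ finite,*
$$X_A\perp\!\!\!\perp X_B\mid X_C\iff C\text{ d-separates }A\text{ and }B\text{ in }G^* .$$

The usual completeness argument keeps one connecting path and sets all other coefficients to zero. This is not possible here, because the coefficients repeat over time. We instead read dependence off the support of the distribution, using the following lemma. It is proved in Section B of the SM.

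**Lemma 6.** *Let $S$ be finite, and let $(g(u))_u$ be a countable spanning family in $\mathbb R^S$ with $\sum_u\|g(u)\|<\infty$. Put $Y=\sum_u\eta_ug(u)$, where the $\eta_u$ are independent and uniform on $[-1,1]$. Suppose that $Y_a\perp\!\!\!\perp Y_b\mid Y_{S\setminus\{a,b\}}$. If $\nu$ is normal to a hyperplane spanned by some of the $g(u)$, then $\nu_a\nu_b=0$.*

*Proof of Theorem 2. Part 1:* Let $\mathfrak E=\{\mu(D):D\text{ is ancestral in }G^*\}$. In this paragraph, we also count $V_\beta$ as a strand if $\beta$ has no feedback; all its subsets are closed. A set $E\subseteq V$ belongs to $\mathfrak E$ if and only if, for every strand $K$,

- $E\cap K$ is the $\mu$-image of a closed set, and
- $\mathrm{fa}(E)\cap K=\mathrm{fa}(E\cap K)\cap K$.

By Lemma 3, the first condition depends only on $G$ and the type. The second depends only on $G$. So $G$ and the types determine $\mathfrak E$.

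The set $\mu(\mathrm{an}^*(A\cup B\cup C))$ is the smallest $E\in\mathfrak E$ with $A\cup B\cup C\subseteq\mathrm{fa}(E)$. Two vertices are ancestors of each other exactly when their $\mu$-images lie in the same members of $\mathfrak E$. So the chains of Lemma 5 are determined by the data in the statement.

*Part 2, construction:* In each feedback block, choose a family of disjoint cycles, and let $\ell_\beta$ be its total lag.

- For the stable type, take the empty family.
- For the fully explosive type, take a family with $\ell_\beta=m_\beta$.
- For the mixed type, take one cycle with $\ell_\beta<m_\beta$. It exists because the cycle lags have greatest common divisor $p_\beta<m_\beta$.

Unroll these cycles into threads, and build $\mu$ and $G^*$ from them. Both are shift invariant. Give every edge of $G^*$ the same weight $\delta>0$, so small that $\delta$ times the largest in-degree is less than $1$. Let $\Gamma_{vu}$ be the total weight of all directed walks from $u$ to $v$, where a walk of length $n\ge0$ has weight $\delta^n$.

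Let the $\eta_u$ be independent and uniform on $[-1,1]$, and put $X_v=\sum_u\Gamma_{vu}\eta_u$. This process is bounded and stationary, and
$$X_v=\delta\sum_{u\in\mathrm{fa}(\mu(v))\setminus\{v\}}X_u+\eta_v . \tag{7}$$
Solving (7) for $X_{\mu(v)}$ gives a VAR equation with uniform noise whose full time graph is exactly $G$.

We count its explosive roots. Let $W_\beta(z)$ be the matrix of Laurent polynomials that represents the sum in (7) within $\beta$. Passing from (7) to the VAR form permutes and rescales the rows, and it multiplies the row of $v$ by $z^{t(\mu(v))-t(v)}$. Hence
$$\det L_\beta(z)=\mathrm{const}\cdot z^{\ell_\beta}\det\big(I-W_\beta(z)\big)$$
with a nonzero constant. On the unit circle, the absolute row sums of $W_\beta(z)$ are below $1$. So $\det(I-sW_\beta(z))\neq0$ there for all $s\in[0,1]$, and the last factor has winding number zero. Thus there are no unit roots, and $k_\beta=\ell_\beta$ by the argument principle.

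The process therefore has the prescribed types, and $G^*$ is a reoriented graph for it. Theorem 1 gives the implication from right to left.

*Part 2, dependence:* Suppose that an open walk given the finite set $C$ joins $a\in A$ and $b\in B$. It suffices to show that $X_a$ and $X_b$ are dependent given $X_C$. Put $S=\{a,b\}\cup C$ and $g(u)=(\Gamma_{su})_{s\in S}$. Then $X_S=\sum_u\eta_ug(u)$ and $\sum_u\|g(u)\|<\infty$.

Let $h(u,s)\ge0$ be the total weight of the directed walks of positive length from $u$ to $s\in S$ that have no interior vertex in $S$. Split each walk at its first visit to $S$ after the start. This gives
$$g(u)=\mathbf 1_{\{u\in S\}}e_u+\sum_{s\in S}h(u,s)\,g(s), \tag{8}$$
where the $e_u$ are the standard unit vectors. Taking $u\in S$ shows that $(g(s))_{s\in S}$ is a basis of $\mathbb R^S$. Moreover, $h(s,s)<1$, because $\sum_nh(s,s)^n\le\Gamma_{ss}<\infty$.

For $u\notin C$, define
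$$H(u)=(\{u\}\cap S)\cup\{s\in S:h(u,s)>0\}.$$
By (8), $H(u)$ is the set of nonzero coordinates in this basis of $g(u)$ if $u\notin S$, and of $e_u$ if $u\in\{a,b\}$.

Let $v\in\mathrm{an}^*(S)$, and let $s$ be the first vertex of $S$ on a directed path from $v$ to $S$, with $s=v$ if $v\in S$. Then $s\in H(u)$ for every $u\in\mathrm{fa}(\mu(v))\setminus C$. Lemma 5, applied to $\{a\}$, $\{b\}$ and $C$, therefore gives a sequence
$$a=u_0,\ u_1,\ \dots,\ u_{r+1}=b$$
outside $C$ with $H(u_j)\cap H(u_{j+1})\ne\emptyset$ for all $j$.

Take a shortest sequence with this property, and pick $s_j\in H(u_j)\cap H(u_{j+1})$. By minimality, $u_1,\dots,u_r\notin S$, and non-consecutive sets $H(u_j)$ are disjoint. So the $s_j$ are distinct, and $s_j\in H(u_l)$ only for $l\in\{j,j+1\}$.

Impose on $\nu\in\mathbb R^S$ the $|S|-1$ conditions
$$\nu\cdot g(s)=0\quad(s\in S\setminus\{s_0,\dots,s_r\}),\qquad\nu\cdot g(u_j)=0\quad(1\le j\le r).$$
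Given the first group, the condition for $u_j$ reads
$$h(u_j,s_{j-1})\,\nu\cdot g(s_{j-1})+h(u_j,s_j)\,\nu\cdot g(s_j)=0,$$
and both coefficients are positive. So the solutions form a line, and a nonzero solution has $\nu\cdot g(s_j)\ne0$ for all $j$.

Such a $\nu$ is normal to a hyperplane spanned by some of the $g(u)$. Furthermore, $\nu_a=\nu\cdot e_a$ is a nonzero multiple of $\nu\cdot g(s_0)$, and $\nu_b$ is a nonzero multiple of $\nu\cdot g(s_r)$. By Lemma 6, $X_a$ and $X_b$ are dependent given $X_C$. □

### 4.3 UNIT ROOTS AND COINTEGRATION

We now place no restriction on the roots of (6). Definition 1 still applies, and unit roots do not count towards the index.

Tempered solutions always exist. In companion form, solve the stable part from the past and the explosive part from the future, and run the unit-root part in both directions from time $0$; see Beare et al. [2024]. Their levels need not be Markov. For example, two otherwise unrelated random walks may share a random value at time $0$. We therefore consider the combinations that cancel the trends.

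**Definition 3** (Trend-free combination)**.** A finitely supported $c\in\mathbb R^V$ is *trend-free* if $c=L^\top y$ for some $y\in\mathbb R^V$ that decays exponentially in both time directions. For finite $S\subseteq V$, let $\mathcal T(S)$ be the $\sigma$-algebra generated by all $c\cdot X$ with $c$ trend-free and supported in $S$.

Equivalently, $c$ is trend-free if $\big(\sum_tc_t^\top z^{-t}\big)L(z)^{-1}$ has no pole on the unit circle. For a tempered solution we then have $c\cdot X=y\cdot\epsilon$, so the time shifts of $c\cdot X$ form a stationary process. For processes integrated of order one, the trend-free combinations include all first differences and all cointegrating relations [Engle and Granger, 1987]. Without unit roots, $\mathcal T(S)=\sigma(X_S)$.

**Theorem 3** (Global Markov property for arbitrary roots)**.** *Let $X$ be any almost surely tempered solution of (6), and let $A,B,C\subseteq V$ be finite and pairwise disjoint. If $C$ d-separates $A$ and $B$ in $G^*$, then*
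$$\mathcal T(A\cup C)\perp\!\!\!\perp\mathcal T(B\cup C)\mid\mathcal T(C).$$
*In particular, for integrated and cointegrated processes without explosive roots, this holds for d-separation in the full time graph itself.*

*Proof.* We use $D,E,D_j,E_j$ and $\mathcal E_j$ from Section 3.3. Lemma 5 and (P1)–(P3) are purely graphical, so they remain valid.

*Step 1: If $c=L^\top y$ is trend-free and supported in $D$, then $y$ is supported in $E$.*

We go through the blocks in reverse order. Suppose that $y$ vanishes outside $E$ in all blocks after $\beta$, and put $T=V_\beta\setminus D$. A variable $u\in T$ occurs in no equation of $E$ and in no equation of an earlier block. Hence
$$0=c_u=\sum_{w\in\mu(T)}y_wL_{wu}\qquad(u\in T). \tag{9}$$

For $\rho>1$, define $\tilde L_{wu}=\rho^{t(u)-t(w)}L_{wu}$ and $\tilde y_w=\rho^{t(w)}y_w$ on $V_\beta$. The matrix polynomial of $\tilde L$ is $L_\beta(z/\rho)$. If $\rho$ is close enough to $1$, it has no unit roots and exactly $k_\beta$ explosive roots, and $\tilde y$ is summable.

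Apply Lemma 4 to $\tilde L$, with $\gamma=0$ and the closed sets $D\cap V_\beta\subseteq V_\beta$. It shows that $\tilde L[\mu(T),T]$ maps the bounded sequences onto the bounded sequences. By (9), $\tilde y_{\mu(T)}$ is orthogonal to its range. So $y$ vanishes on $\mu(T)=V_\beta\setminus E$.

*Step 2: Splitting the combinations.*

For $c=L^\top y$ as in Step 1, write $y=y^1+y^2$ with $y^j$ supported in $E_j$. By (P2), $c^j=L^\top y^j$ is supported in $D_j\cup C$.

If $c$ is supported in $A\cup C$, then $c^2=c-c^1$ is supported in $(D_1\cup C)\cap(D_2\cup C)=C$. So $c^2$ is trend-free, and
$$c\cdot X=y^1\cdot\epsilon+c^2\cdot X .$$
Thus $\mathcal T(A\cup C)\subseteq\mathcal E_1\vee\mathcal T(C)$. Symmetrically, $\mathcal T(B\cup C)\subseteq\mathcal E_2\vee\mathcal T(C)$.

If $c$ is supported in $C$, then so are both $c^1$ and $c^2$. Hence $\mathcal T(C)$ is generated by the variables $c^j\cdot X=y^j\cdot\epsilon$, each of which is measurable with respect to $\mathcal E_1$ or $\mathcal E_2$. By (A0) and (U), we get $\mathcal E_1\perp\!\!\!\perp\mathcal E_2\mid\mathcal T(C)$. The theorem follows. □

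## 5 CONCLUSION AND OUTLOOK

Dependence on future noise changes the graph for which a global Markov property holds, and the number of explosive roots in each feedback block determines the change. We proved this for linear equations and for a class of nonlinear equations, and we showed that the resulting criterion is complete for VAR processes. Unit roots require no further change of the graph, provided that one passes to trend-free combinations.

Three questions remain open. First, Example 2 shows that nonlinear cycles need a weaker rule than d-separation, but we have not shown that our rule for them is complete. Second, we have not proved a converse to Theorem 3. Third, (A5) is a uniform condition. It would be useful to know when it can be replaced by a condition on the Lyapunov exponents of the solution.

# Supplementary Material

## A PROOFS FOR SECTION 3.1

We use the method of continuity in the following form.

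**(C)** Let $\Psi_0,\Psi_1$ be Lipschitz self-maps of a Banach space, and put $\Psi_s=(1-s)\Psi_0+s\Psi_1$. Suppose that $\|x-x'\|\le c\|\Psi_s(x)-\Psi_s(x')\|$ for all $x,x'$ and all $s\in[0,1]$. If $\Psi_0$ is bijective, then so is $\Psi_1$.

Indeed, if $\Psi_s$ is bijective, then $\Psi_{s'}(x)=y$ is equivalent to
$$x=\Psi_s^{-1}\big(y-(s'-s)(\Psi_1-\Psi_0)(x)\big).$$
The right-hand side is a contraction once $|s'-s|$ is below a threshold that does not depend on $s$.

### A.1 PROOF OF LEMMA 1

*Part 1:* We first show that $\|x\|_0\le c\|Lx\|_0$ for all bounded $x$, uniformly over $L\in\mathcal L_\beta$. Otherwise there are $L_n$ and $x_n$ with $\|x_n\|_0=1$ and $\|L_nx_n\|_0\to0$. The family $\mathcal L_\beta$ is shift invariant, so we may assume that $x_n$ has a coordinate of modulus at least $1/2$ at time $0$. Along a subsequence, all coordinates and all slopes converge. The limit contradicts (A5).

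Let $L_0\in\mathcal L_\beta$ have constant slopes. It has no unit root $z$, since otherwise the real or imaginary part of some sequence $z^{-t}\xi$ would contradict (A5). So the Laurent coefficients of $L_\beta(z)^{-1}$ on the unit circle decay geometrically, and they define an inverse of $L_0$ on $\ell_0$. Since $\mathcal L_\beta$ is convex, (C) shows that every $L\in\mathcal L_\beta$ is invertible on $\ell_0$, with inverse of norm at most $c$.

Multiplication by $e^{-\gamma|t(v)|}$ is an isometry $J_\gamma:\ell_\gamma\to\ell_0$. Uniformly in $L$,
$$\|J_\gamma LJ_\gamma^{-1}-L\|\le\mathrm{const}\cdot(e^{\gamma q}-1).$$
For small $\gamma_0$, a Neumann series gives part 1 with $c_0=2c$.

*Part 2:* The equations in $K^-$ involve only variables in $K^-$. By part 1, $L[K^-,K^-]$ is therefore a surjective bounded operator on $\ell_\gamma(K^-)$. By (A1), each element of its kernel extends uniquely to an element of $N_L(K)$.

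A surjective bounded operator is semi-Fredholm, and its index is the dimension of its kernel. This index is constant along norm-continuous paths of semi-Fredholm operators [Kato, 1976, Theorem IV.5.17]. By convexity, $\dim N_L(K)=\dim N_{L_0}(K)$.

By (A1), $I-\Phi_0$ is invertible, so $L_0x=0$ has a companion form. Its solutions on all of $\mathbb Z$ correspond to the generalized eigenspaces of the nonzero eigenvalues $\lambda$. These eigenvalues are the reciprocals of the zeros of $\det L_\beta(z)$, with the same multiplicities. By part 1, none satisfies $e^{-\gamma}\le|\lambda|\le1$.

A solution therefore lies in $\ell_\gamma$ on $\{t\le0\}$ exactly when it involves only eigenvalues with $|\lambda|>1$. These solutions form a space of dimension $k_\beta$. This space is the direct sum of the $p_\beta$ spaces $N_{L_0}(K)$, which the time shift permutes cyclically. Hence each has dimension $k_\beta/p_\beta$. □

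### A.2 PROOF OF LEMMA 2

*Existence:* We use induction over the blocks. Suppose that the blocks before $\beta$ have an almost surely tempered solution that is a shift-equivariant Borel function of the noise. Define
$$\Psi(x)_w=x_w-f_i\big(x_{\mathrm{pa}(w)\cap V_\beta},X_{\mathrm{pa}(w)\setminus V_\beta},\epsilon_w\big),\qquad w=(i,t)\in V_\beta .$$
By the Borel–Cantelli lemma, $h_i(\epsilon^i_t)=o(|t|)$ almost surely. So $\Psi(0)$ is almost surely tempered by (A6).

For all $x,x'$, we have $\Psi(x)-\Psi(x')=L(x-x')$ for some $L\in\mathcal L_\beta$. By convexity, the same holds for $(1-s)L_0+s\Psi$. Lemma 1 and (C) show that $\Psi$ has exactly one zero in $\ell_\gamma(V_\beta)$ for each $\gamma\in(0,\gamma_0]$.

These spaces are nested, so the zero does not depend on $\gamma$ and is tempered. It is a Borel function of the noise by (M), and it is shift equivariant by uniqueness. The resulting process is strictly stationary by (A0).

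*Uniqueness:* Let $X'$ be a strictly stationary solution that agrees with $X$ on the blocks before $\beta$. The difference $\Delta=X_{V_\beta}-X'_{V_\beta}$ satisfies $L\Delta=0$ for some random $L\in\mathcal L_\beta$.

Let $\Delta^n$ be $\Delta$ with all coordinates outside the time interval $[-n,n]$ set to zero. Then $L\Delta^n$ vanishes except at times within distance $q$ of $\pm n$. Let $M_n$ be the maximum of $|\Delta_u|$ over those times. For $n\ge|t(v)|$, Lemma 1 gives
$$e^{-\gamma_0|t(v)|}|\Delta_v|\le c_0\|L\Delta^n\|_{\gamma_0}\le\mathrm{const}\cdot e^{-\gamma_0n}M_n .$$
The $M_n$ are tight because both solutions are stationary. So the right-hand side tends to zero in probability, and $\Delta_v=0$ almost surely. □

## B PROOF OF LEMMA 6

The support of $Y$ is the compact convex set
$$Z=\Big\{\sum_uc_ug(u):|c_u|\le1\Big\}.$$
Choose a basis among the $g(u)$. Write $Y=U+Y'$, where $U$ collects the basis terms and is uniform on a parallelepiped $P$. Let $Z'$ be the support of $Y'$.

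Then $Y$ has the density $f(y)=\mathbb P(Y'\in y-P)/\operatorname{vol}(P)$. It vanishes outside $Z$ and is positive on $\operatorname{int}P+Z'$. The latter set is open and convex with closure $Z$, so it equals $\operatorname{int}Z$.

Put $C=S\setminus\{a,b\}$. Conditional independence means that $f\,f_C=f_{aC}\,f_{bC}$ almost everywhere, where subscripts denote marginal densities. The right-hand side is positive almost everywhere on
$$\hat Z=(Z+\mathbb Re_a)\cap(Z+\mathbb Re_b)\supseteq Z .$$
So $\hat Z\setminus Z$ is a Lebesgue null set. Since $\hat Z$ is convex with nonempty interior and $Z$ is closed, $\hat Z=Z$.

The face of $Z$ on which $y\mapsto\nu\cdot y$ is maximal is a translate of
$$\Big\{\sum_{u:\,\nu\cdot g(u)=0}c_ug(u):|c_u|\le1\Big\}.$$
By the assumption on $\nu$, it has dimension $|S|-1$. Let $y$ be a point in its relative interior. Then $Z$ has only one supporting hyperplane at $y$, and its normal is $\nu$.

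Since $Z=\hat Z$, the point $y$ lies on the boundary of $Z+\mathbb Re_a$ or of $Z+\mathbb Re_b$. A supporting hyperplane of that cylinder at $y$ also supports $Z$, and it is parallel to $e_a$ or $e_b$, respectively. Hence $\nu_a=0$ or $\nu_b=0$. □
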